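# Sharp integral quadratic constraints for multi-buffer and re-ordering sample-and-hold links

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous sample-and-hold link can be modelled by composing two synchronous ones. The passivity and gain of the associated error operator are studied here when samples may pass through any number of buffers, overtake one another, be repeated, or be lost. If each sample is at most $D$ old on reaching the hold, the worst-case shortage of passivity is exactly $D/2$, without any bound on the hold intervals or on the number of samples in transit. The inequality extends to Lipschitz gradients of convex functions. If the held sample is never older than $H$, and at most $n$ samples are stored at once, the worst-case $\mathbf L_2$ gain is exactly $H/(2n\arctan\frac1{2n-1})$. These results yield a family of integral quadratic constraints. They also determine the exact latency margin of a class of damped linear plants under positive gradient feedback.

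**Index Terms.** Integral quadratic constraints, packet re-ordering, passivity, sampled-data networks, Wirtinger inequality

## I. Introduction

When a feedback loop is closed over digital hardware, the actuator is driven by a measurement whose age varies with time. In the input delay approach [1], the resulting error is expressed as $\Delta\dot y$, where $y$ is the measured signal and $\Delta$ integrates from the time at which the held sample was taken to the present. Bounds on $\Delta$ then lead to stability tests via integral quadratic constraints (IQCs) [2].

Two extremes are well understood. For an arbitrary delay bounded by $H$, the worst-case gain of $\Delta$ is $H$ [3]. For synchronous sample-and-hold with intervals bounded by $H$, it is $2H/\pi$ [4], and $\Delta$ is also passive [5]. Cantoni, Kao and Fabbro [6] treat the composition of two synchronous operators with unrelated timing. They bound the gain, and show that the shortage of passivity is at most half the latency, which is the largest age of a sample on arrival at the hold. Both proofs rely on each sample arriving before the next useful one is taken.

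This property is lost when a third buffer is inserted, and parallel routes also destroy the order of the samples. With $m$ samples in transit, the passivity argument of [6] gives a bound that is $m$ times larger. So how much passivity, and how much gain, does each further buffer really cost?

The main contribution below is an exact answer. *For a given latency, further buffers cost no passivity.* The worst-case shortage is $D/2$ over all links of latency at most $D$, under any pattern of re-ordering, repetition and loss in which updates continue to occur. The gain does depend on the number $n$ of buffers. If the held sample is never older than $H$, its worst-case value is $\gamma_nH$, where

$$
\gamma_n=\Big(2n\arctan\frac1{2n-1}\Big)^{-1}. \tag{1}
$$

Here $\gamma_1=2/\pi$, $\gamma_2\approx0.777$, $\gamma_3\approx0.844$ and $\gamma_n\to1$, so the constants of [4] and [3] are the two ends of one sequence. The best upper bound on $\langle\Delta v,v\rangle$ is also found. Each of the three constants is optimal in terms of the parameters on which it depends. The resulting multipliers are not claimed to be the only valid ones.

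In related work, small-gain IQCs for delays that may exceed the sampling interval are given in [7]. Out-of-order arrival of periodic samples is treated in [8], also by small gain. For synchronous sampling in discrete time, the exact gain and passivity index are found in [9], where it is observed that passivity can certify stability for arbitrarily long sampling intervals. A passivity bound that needs only the latency, and the exact gain for $n$ buffers, appear to be new.

Notation is fixed in Section II, and the links are defined in Section III. The sharp bounds and the IQCs are derived in Section IV. They are applied to feedback loops in Section V, and Section VI concludes.

## II. Preliminaries

The space of square integrable functions on $[0,\infty)$ is $\mathbf L_2$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The locally square integrable functions form $\mathbf L_{2e}$. Both the Euclidean norm of a vector and the Lebesgue measure of a set are written $|\cdot|$. For a bounded operator $\Delta$ and a symmetric matrix $\Pi$, the notation $\Delta\in\mathrm{IQC}(\Pi)$ means that

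$$
\left\langle\begin{bmatrix}v\\ \Delta v\end{bmatrix},\Pi\begin{bmatrix}v\\ \Delta v\end{bmatrix}\right\rangle\ge0\quad\text{for all }v\in\mathbf L_2 .
$$

**Proposition 1 ([2]).** *Let $G$ be a stable proper rational transfer function, and let $\Delta$ be bounded and causal. For each $\theta\in[0,1]$, suppose that the loop formed by $G$ and $\theta\Delta$ is well-posed and that $\theta\Delta\in\mathrm{IQC}(\Pi)$. If, for some $\epsilon>0$ and all real $\omega$,*

$$
\begin{bmatrix}G(\mathrm j\omega)\\ I\end{bmatrix}^*\Pi\begin{bmatrix}G(\mathrm j\omega)\\ I\end{bmatrix}\preceq-\epsilon I, \tag{2}
$$

*then the loop formed by $G$ and $\Delta$ is $\mathbf L_2$ stable.*

Two classical inequalities are used. First, if $\varphi:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$, then [10, Thm. 2.1.5]

$$
R(a,c):=\varphi(a)-\varphi(c)-\nabla\varphi(c)^\top(a-c)\ \ge\ \frac1{2L}|\nabla\varphi(a)-\nabla\varphi(c)|^2 . \tag{3}
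$$

Second, Wirtinger's inequality [11, Thm. 256] gives $\int_0^hz^2\le(2h/\pi)^2\int_0^h\dot z^2$ for absolutely continuous $z$ with $z(0)=0$.

## III. Multi-Buffer Sample-and-Hold

A *link* consists of update times $0=\psi_0<\psi_1<\cdots$ with $\psi_l\to\infty$, and sample times $\lambda_l\in[0,\psi_l]$. Let $r(t)=\lambda_l$ for $t\in[\psi_l,\psi_{l+1})$. The link maps a signal $y$ to $\hat y(t)=y(r(t))$, and all components of a vector signal share this timing. For locally absolutely continuous $y$, the error is $y-\hat y=\Delta\dot y$, where

$$
(\Delta v)(t)=\int_{r(t)}^tv(x)\,dx .
$$

The $\lambda_l$ need be neither increasing nor distinct. Lost samples simply do not appear among them. The link is said to have

- *latency* at most $D$ if $\psi_l-\lambda_l\le D$ for all $l$;
- *age* at most $H$ if $\psi_{l+1}-\lambda_l\le H$ for all $l$;
- *depth* at most $n$ if $\Lambda(t)=\{r(x)\mid x\ge t\}\cap[0,t]$ has at most $n$ elements for all $t$.

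The set $\Lambda(t)$ lists the samples that have been taken by time $t$ and are still needed. Each must be stored somewhere. Hence a link built from $n$ one-sample buffers, the output hold included, has depth at most $n$, however the buffers are connected.

By way of example, let $\mathscr H_T\mathscr S_T$ denote synchronous sample-and-hold on an event sequence $T$, which is the link with $\lambda_l=\psi_l$ running through $T$. The *cascade*

$$
\mathscr H_{T_n}\mathscr S_{T_n}\cdots\mathscr H_{T_1}\mathscr S_{T_1} \tag{4}
$$

has depth at most $n$. Its age is at most $nh$ if all inter-event intervals are at most $h$. The model of [6] is the case $n=2$. In the notation used there, one may take $D=\tau^\natural$ and $H=\tau'+\tau^\circ$, since a newer sample is taken within $\tau'$ and an update follows it within $\tau^\circ$.

A second example is the *periodic link* $\mathcal P(n,h)$, given by

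$$
r(t)=\max\{0,(\lfloor t/h\rfloor-n+1)h\}.
$$

It has latency $(n-1)h$, age $nh$ and depth $n$.

For upper bounds, a link can be replaced by an ordered family of intervals. Call $I_k=[a_k,b_k)$, $k=1,\dots,N$, an *$(n,H)$-cover* of $[0,t_f)$ if the following hold: the union is $[0,t_f)$; both $a_k$ and $b_k$ increase strictly; $0<|I_k|\le H$; and no point lies in more than $n$ intervals. Associate with it the integral operator $M$ on $\mathbf L_2(0,t_f)$ whose kernel at $(t,s)$ is $1$ if $s<t$ and some $I_k$ contains both points, and $0$ otherwise.

**Lemma 1.** *(i) For a link of age at most $H$ and depth at most $n$, and any $t_f>0$, there is an $(n,H)$-cover such that $|\Delta v|\le M|v|$ on $[0,t_f)$ for all $v$.*

*(ii) For any $(n,H)$-cover, with $b_0=0$, each $I_j$ is partitioned by at most $n$ non-empty intervals $C_k=I_j\cap[b_{k-1},b_k)$. Each of these has $k\le j$ and right end point $b_k$, and*

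$$
(Mg)(t)=\int_{I_k}g-\int_t^{b_k}g\quad\text{for }t\in C_k. \tag{5}
$$

*Proof.* (i) For each of the finitely many values $\lambda$ of $r$ on $[0,t_f)$, form the interval $[\lambda,e)$ with $e=\sup\{t<t_f\mid r(t)=\lambda\}$. Its length is at most $H$, and if it contains $t$, then $\lambda\in\Lambda(t)$. Since $r$ is a right continuous step function, every $[r(t),t]$ with $t<t_f$ lies in one of these intervals. Those that are maximal under inclusion form the required cover.

(ii) If $C_k$ is non-empty, then $k\le j$ and $b_k>a_j$. Thus $a_j\in I_k$, which is possible for at most $n$ indices. The first interval containing $t\in C_k$ is $I_k$, so $(Mg)(t)=\int_{a_k}^tg$. ∎

**Remark 1.** Up to end points, the reflection $t\mapsto t_f-t$ takes an $(n,H)$-cover to another one, and takes $M^*$ to the operator of the reflected cover. Estimates proved for all such $M$ therefore apply to $M^*$.

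## IV. Sharp IQC Covers (Main Results)

Three bounds on $\Delta$ are established first. They are then assembled into a family of IQCs and shown to be sharp.

**Lemma 2 (Passivity from Latency Alone).** *Consider any link of latency at most $D$. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $y$ be locally absolutely continuous with $\dot y\in\mathbf L_{2e}$. Then, for all $t\ge0$,*

$$
W(t):=\int_0^t\dot y^\top\big(\nabla\varphi(y)-\nabla\varphi(\hat y)\big)\,dx+\frac{LD}2\int_0^t|\dot y|^2dx\ \ge\ 0 .
$$

*In particular, $\int_0^tv^\top\Delta v\,dx\ge-\frac D2\int_0^t|v|^2dx$ for $v\in\mathbf L_{2e}$.*

*Proof.* The following stronger statement is proved for every $l$:

$$
W(t)\ge R\big(y(t),y(\lambda_l)\big)\quad\text{for all }t\in[\lambda_l,\psi_{l+1}]. \tag{6}
$$

Note that this interval includes the time in transit. The proof is by strong induction on the number of indices $j$ with $\lambda_j<\lambda_l$. This number is finite, because $\lambda_j\ge\psi_j-D\to\infty$.

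Put $s=\lambda_l$, $p(x)=\nabla\varphi(y(x))$, and

$$
J=\{j\mid\lambda_j<s\le\psi_{j+1}\},\qquad K=\max_{j\in J}|p(s)-p(\lambda_j)|,
$$

with $K=0$ if $J$ is empty. If $s>0$, then $J$ contains the index with $\psi_j<s\le\psi_{j+1}$. Apply the induction hypothesis at time $s$ to an index that attains $K$. Together with (3), this gives

$$
W(s)\ge K^2/(2L). \tag{7}
$$

If $s=0$, both sides of (7) vanish.

Fix $t\in[s,\psi_{l+1}]$. Since $R(y(t),y(s))=\int_s^t\dot y(x)^\top(p(x)-p(s))\,dx$,

$$
W(t)-R(y(t),y(s))=W(s)+\int_s^t\dot y(x)^\top\big(p(s)-p(r(x))\big)dx+\frac{LD}2\int_s^t|\dot y|^2dx . \tag{8}
$$

The first integrand vanishes on $[\psi_l,\psi_{l+1})$. So that integral may be stopped at $t'=\min\{t,\psi_l\}\le s+D$.

Let $\ell(x)=\int_s^x|\dot y|$. For $x\in[s,t']$, take $j$ with $\psi_j\le x<\psi_{j+1}$. Either $\lambda_j<s$, in which case $j\in J$, or $\lambda_j\in[s,x]$. In both cases,

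$$
|p(s)-p(r(x))|\le\max\{K,L\ell(x)\}.
$$

The modulus of the first integral in (8) is therefore at most

$$
\int_0^{\ell(t')}\max\{K,L\xi\}\,d\xi\ \le\ \frac L2\ell(t')^2+\int_0^{K/L}(K-L\xi)\,d\xi=\frac L2\ell(t')^2+\frac{K^2}{2L}.
$$

By the Cauchy–Schwarz inequality, $\ell(t')^2\le D\int_s^t|\dot y|^2$. With (7), it follows that (8) is non-negative, which proves (6).

The intervals in (6) cover $[0,\infty)$ and $R\ge0$, so $W\ge0$. The last assertion is the case $\varphi(y)=|y|^2/2$. ∎

**Remark 2.** In [6, Lem. 4], each update is charged the energy of $v$ over its own transit interval, so overlapping intervals are charged repeatedly. The induction above charges only a chain of non-overlapping intervals, and this chain depends on the signal.

**Remark 3.** Lemma 2 also holds for $\hat y(t)=y(t-\sigma(t))$ with any measurable delay $0\le\sigma(t)\le\min\{t,D\}$. To see this, take $\psi_l=l/k$ and $\lambda_l=\max\{0,\psi_l-\bar\sigma_l\}$, where $\bar\sigma_l$ is the mean of $\sigma$ on $[\psi_l,\psi_{l+1})$. Then $r(t)\to t-\sigma(t)$ almost everywhere as $k\to\infty$, and dominated convergence applies. Optimality of the constant is not asserted for this class, in which $D$ also bounds the age.

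**Lemma 3 (Gain at Depth $n$).** *Every link of age at most $H$ and depth at most $n$ satisfies $\|\Delta v\|\le\gamma_nH\|v\|$ for $v\in\mathbf L_2$.*

*Proof.* Put $\gamma=\gamma_nH$. By Lemma 1(i), it suffices to show that $\|M\|\le\gamma$ for every $(n,H)$-cover. The argument is a variant of the Schur test, in which pointwise comparison is replaced by majorization in the sense of [11].

Let $\alpha=\arctan(1-1/n)$. Then $\tan(\pi/4-\alpha)=1/(2n-1)$, and

$$
\frac H{n\gamma}=\frac\pi2-2\alpha,\qquad(n-1)(\cos\alpha-\sin\alpha)=\sin\alpha . \tag{9}
$$

On $[0,H]$, the function $\Phi(x)=\sin(\alpha+x/(n\gamma))-\sin\alpha$ is increasing and concave, with $\Phi(0)=0$. By (9),

$$
\gamma\,\Phi'(x)=\Phi(H)-\frac1n\big(\Phi(H)-\Phi(H-x)\big). \tag{10}
$$

Let $\mathcal C$ be the set of non-negative $g\in\mathbf L_2(0,t_f)$ such that $\int_Sg\le\Phi(|S|)$ for every $j$ and every measurable $S\subset I_j$. The main step is to show that $M\mathcal C\subset\gamma\mathcal C$.

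Fix $g\in\mathcal C$ and $S\subset I_j$. Put $f=Mg$ and $x_k=|S\cap C_k|$, with $C_k$ as in Lemma 1(ii). By (5), $f$ is non-decreasing on $C_k$. Moving $S\cap C_k$ to the right end of $C_k$ therefore gives

$$
\int_Sf\ \le\ \int_0^{\max_kx_k}\sum_{k:\,x_k>\tau}f(b_k-x_k+\tau)\,d\tau . \tag{11}
$$

For fixed $\tau$, let $m(\tau)\le n$ be the number of terms in the sum, and let $k^*$ be the largest index among them. The corresponding intervals $E_k=[b_k-x_k+\tau,b_k)\subset C_k$ are disjoint, with total length $\xi(\tau)=\sum_k\max\{x_k-\tau,0\}$. They all lie in $[a_j,b_{k^*})\subset I_{k^*}$. By (5), and with $k$ running over the same indices, the sum in (11) equals

$$
\begin{aligned}
\sum_{k\ne k^*}\int_{I_k}g+\int_{I_{k^*}\setminus\bigcup_kE_k}g\ &\le\ (m-1)\Phi(H)+\Phi(H-\xi)\\
&\le\ m\Phi(H)-\frac mn\big(\Phi(H)-\Phi(H-\xi)\big)\ =\ m\gamma\,\Phi'(\xi).
\end{aligned}
$$

The second inequality uses $m\le n$, and the equality is (10). Now $\xi'=-m$ almost everywhere, and $\xi$ decreases from $|S|$ to $0$. Hence (11) yields $\int_Sf\le\gamma\Phi(|S|)$, as required. By Remark 1, $M^*\mathcal C\subset\gamma\mathcal C$ as well.

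By concavity, the constant function $c=\Phi(H)/H$ belongs to $\mathcal C$. Since $M$ has a bounded kernel, $M^*M$ is compact and has a bounded eigenfunction $g\neq0$ with eigenvalue $\|M\|^2$. Scale it so that $|g|\le c$. Positivity of the kernel gives, for every integer $i\ge1$,

$$
\|M\|^{2i}\int_0^{t_f}|g|\ \le\ \int_0^{t_f}(M^*M)^ic\ \le\ \gamma^{2i}N\Phi(H).
$$

Letting $i\to\infty$ shows that $\|M\|\le\gamma$. ∎

**Remark 4.** Lemma 3 contains a maximal form of Wirtinger's inequality. If $T_1,\dots,T_n$ have inter-event intervals at most $H$, then

$$
\Big\|\max_{1\le i\le n}\big|y-\mathscr H_{T_i}\mathscr S_{T_i}y\big|\Big\|\le\gamma_nH\,\|\dot y\| .
$$

Indeed, the maximum is bounded by $\Delta|\dot y|$ for the link that always selects the oldest of the $n$ held samples.

**Lemma 4 (Upper Sector Bound).** *Every link of age at most $H$ and depth at most $n$ satisfies $\langle\Delta v,v\rangle\le(1-\frac1{2n})H\|v\|^2$ for $v\in\mathbf L_2$.*

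*Proof.* By Lemma 1(i), it suffices to bound the largest eigenvalue $\mu$ of $M+M^*$ by $(2-1/n)H$. This operator is compact and self-adjoint with a non-negative kernel, so $\mu$ has an eigenfunction $g\ge0$. Choose $j$ to maximize $\Gamma=\int_{I_j}g$, so that $\Gamma>0$. Multiplying (5) by $g$ and integrating gives

$$
\int_{I_j}g\,Mg\ \le\ \Gamma^2-\frac12\sum_k\Big(\int_{C_k}g\Big)^2\ \le\ \Big(1-\frac1{2n}\Big)\Gamma^2,
$$

since there are at most $n$ intervals $C_k$. The same holds for $M^*$ by Remark 1. Therefore

$$
\mu\int_{I_j}g^2\le(2-1/n)\Gamma^2\le(2-1/n)H\int_{I_j}g^2 .\qquad∎
$$

In the next result, $n=\infty$ means that the depth is unrestricted, with $\gamma_\infty=1$ and $1/\infty=0$.

**Theorem 1.** *Consider a link of age at most $H$, latency at most $D\le H$, and depth at most $n\le\infty$. Let*

$$
\beta=\Big(\min\Big\{\gamma_nH,\ D+\tfrac2\pi(H-D)\Big\}\Big)^2,\qquad\rho=\Big(2-\frac1n\Big)H,
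$$

$$
\Pi(X,Y,Z)=\begin{bmatrix}\beta X+DY+\rho Z&Y-Z\\ Y-Z&-X\end{bmatrix}.
$$

*Then $\theta\Delta\in\mathrm{IQC}(\Pi(X,Y,Z))$ for all $\theta\in[0,1]$ and all positive semi-definite matrices $X,Y,Z$.*

*Proof.* The second gain bound follows by separating a constant delay from a saw-tooth, as in [12]. Extend $v$ by zero to negative times. Then $|\Delta v|(t)\le\int_{t-D}^t|v|+z(t)$, where $z(t)=\int_{\lambda_l}^{t-D}|v|$ on $[\lambda_l+D,\psi_{l+1})$, and $z=0$ elsewhere. Each of these possibly empty intervals lies in $[\psi_l,\psi_{l+1})$ and has length at most $H-D$. Young's and Wirtinger's inequalities give

$$
\|\Delta\|\le D+\tfrac2\pi(H-D)\le H.
$$

This also supplies the conclusions of Lemmas 3 and 4 for $n=\infty$.

With Lemmas 2–4, the three quantities

$$
\beta\|v\|^2-\|\theta\Delta v\|^2,\qquad D\|v\|^2+2\langle\theta\Delta v,v\rangle,\qquad\rho\|v\|^2-2\langle\theta\Delta v,v\rangle
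$$

are thus non-negative. Since $\Delta$ commutes with constant matrices, the result follows on replacing $v$ by $X^{1/2}v$, $Y^{1/2}v$ and $Z^{1/2}v$, respectively, and adding. ∎

**Remark 5.** The multiplier in [6, Thm. 1] has $Z=0$ and $\sqrt\beta=2H/\pi+\sqrt{HD}$. Since $D\le\sqrt{HD}$, it remains valid for every link of latency at most $D$ and age at most $H$, at any depth and in any order of delivery. Its gain constant is strictly improved by Theorem 1 whenever $D>0$.

**Theorem 2 (Sharpness).** *Let $v$ range over the non-zero compactly supported elements of $\mathbf L_2$.*

*(i) Over all links of latency at most $D$, where $D>0$,*

$$
\inf\frac{\langle\Delta v,v\rangle}{\|v\|^2}=-\frac D2 .
$$

*The value is the same if the depth is restricted to be at most $n$, for any $n\ge2$.*

*(ii) Over all links of age at most $H$ and depth at most $n<\infty$,*

$$
\sup\frac{\|\Delta v\|}{\|v\|}=\gamma_nH,\qquad\sup\frac{\langle\Delta v,v\rangle}{\|v\|^2}=\Big(1-\frac1{2n}\Big)H .
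$$

*The values are the same over the cascades (4) with inter-event intervals at most $H/n$.*

*Proof.* One direction is given by Lemmas 2–4. For the other, each input below is truncated after a number of periods that tends to infinity. The end effects stay bounded.

(i) Take $\mathcal P(2,D)$, and $v=(-1)^l$ on $[lD,(l+1)D)$. For $l\ge1$, the product $v\,\Delta v$ equals $t-(l+1)D$ on this interval, so its mean is $-D/2$.

(ii) Take $\mathcal P(n,h)$ with $h=H/n$. For $v=1$, the mean of $\Delta v$ over a period is eventually $(n-\frac12)h$. Next, with $\alpha$ and $\gamma$ as in (9), let $v(lh+x)=\cos(\alpha+x/\gamma)$ for $0\le x<h$. For $l\ge n-1$ and $0<x<h$, (9) gives

$$
\begin{aligned}
(\Delta v)(lh+x)&=(n-1)\gamma(\cos\alpha-\sin\alpha)+\gamma\big(\sin(\alpha+x/\gamma)-\sin\alpha\big)\\
&=\gamma\sin(\alpha+x/\gamma)=\gamma\,v(h-x).
\end{aligned}
$$

The energy per period is thus multiplied by $\gamma^2$.

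Finally, take $T_i=\{0\}\cup\{lh-(i-1)\epsilon\mid l\ge1\}$ in (4), with $0<\epsilon<h/n$. Each stage reads its predecessor just before the latter is refreshed. Hence $r(t)=r_0(t+(n-1)\epsilon)$, where $r_0$ belongs to $\mathcal P(n,h)$. As $\epsilon\to0$, $r\to r_0$ pointwise, and the responses to the truncated inputs converge in $\mathbf L_2$ by dominated convergence. ∎

## V. Robust Stability Analysis of Example Feedback Loops

Since Lemma 2 needs no bound on the age, it leads to a certificate that tolerates outages of any finite length. Consider the positive feedback loop

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=\nabla\varphi(\hat y), \tag{12}
$$

where $\varphi$ is convex with $L$-Lipschitz gradient. Positive linear gains and saturations are examples. Solutions exist and are unique, because $u$ is constant on each hold interval and is determined by the past.

The loop is said to have *damping* $b>0$ if $A$ is Hurwitz and there is a symmetric $Q$ such that

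$$
x^\top Q(Ax+Bu)\le u^\top C(Ax+Bu)-b\,|C(Ax+Bu)|^2\quad\text{for all }x,u, \tag{13}
$$

and $E(x)=\frac12x^\top Qx-\varphi(Cx)\to\infty$ as $|x|\to\infty$. Condition (13) is a linear matrix inequality in $Q$ and $b$. It is an output strict form of the negative imaginary property [13], as exhibited by damped structures with collocated force inputs and position outputs.

**Theorem 3 (Robust Stability).** *Suppose that (12) has damping $b$, and that $LD<2b$. Then, for every link of latency at most $D$, each solution is bounded, satisfies $E(x(t))\le E(x(0))$, and approaches the equilibrium set $\{x\mid Ax+B\nabla\varphi(Cx)=0\}$.*

*Proof.* By (13), $\dot E\le-\dot y^\top(\nabla\varphi(y)-\nabla\varphi(\hat y))-b|\dot y|^2$. Lemma 2 gives

$$
E(x(t))+\Big(b-\frac{LD}2\Big)\int_0^t|\dot y|^2\le E(x(0)).
$$

So $x$ is bounded and $\dot y\in\mathbf L_2$.

On a hold interval, $\dot y(\psi_l+\tau)=Ce^{A\tau}\zeta$ for some vector $\zeta$. Functions of this form are analytic and integrable, and they form a finite-dimensional space. On that space, the $\mathbf L_1(0,\infty)$ and $\mathbf L_2(0,1)$ norms are equivalent. Hence there is a constant $c\ge1$, independent of $l$, with

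$$
\int_{\psi_l}^{\psi_{l+1}}|\dot y|\le c\Big(\int_{\psi_l}^{\psi_{l+1}}|\dot y|^2\Big)^{1/2};
$$

for intervals shorter than $1$, this is the Cauchy–Schwarz inequality. It follows that

$$
\sup_{[\psi_l,\psi_{l+1})}|y-\hat y|\le(c+\sqrt D)\Big(\int_{\lambda_l}^\infty|\dot y|^2\Big)^{1/2}\to0\quad\text{as }l\to\infty .
$$

With $p=\nabla\varphi(y)$, this shows that $u-p\to0$. Also $\dot p\in\mathbf L_2$, since $|\dot p|\le L|\dot y|$. The residual $e=Ax+Bp$ satisfies $\dot e=Ae+AB(u-p)+B\dot p$, so $e\to0$ because $A$ is Hurwitz. As $x$ is bounded, the claim follows. ∎

The threshold cannot be raised for this class of loops. The construction below uses a resonant passive load, an idea taken from the analysis of sampled haptic interfaces in [14].

**Theorem 4 (Exact Latency Margin).** *Let $L,b>0$ and $LD>2b$. There is a single-input single-output loop (12), with $\varphi(y)=Ly^2/2$ and damping $b$, that has an unbounded solution over the link $\mathcal P(2,D)$.*

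*Proof.* Let $\omega_i=(2i-1)\pi/D$. Since $\sum_{i\ge1}\omega_i^{-2}=D^2/8$, one can choose $N$, and then $\epsilon>0$, such that $\kappa=\sum_{i\le N}\omega_i^{-2}$ satisfies $4L\kappa>bD$ and $L\epsilon\kappa<1$. Take the plant

$$
\ddot q_i+\omega_i^2q_i=\epsilon(u-b\dot y)\quad(i=1,\dots,N),\qquad y=\sum_iq_i .
$$

The function $V=\frac1{2\epsilon}\sum_i(\dot q_i^2+\omega_i^2q_i^2)$ satisfies $\dot V=u\dot y-b\dot y^2$, which gives (13). The frequencies are distinct, so $u=\dot y=0$ forces $q=0$. Thus $A$ is Hurwitz by LaSalle's principle. Also $y^2\le2\epsilon\kappa V$, so $E\ge(1-L\epsilon\kappa)V$. The loop therefore has damping $b$.

The transfer function $P$ satisfies $P(0)=\epsilon\kappa<1/L$ and

$$
sP(s)=\frac{U(s)}{1+bU(s)},\qquad U(s)=\epsilon\sum_{i\le N}\frac s{s^2+\omega_i^2}.
$$

Hence $\operatorname{Re}(\mathrm j\omega P(\mathrm j\omega))$ is non-negative, and it equals $1/b$ at $\omega_1,\dots,\omega_N$.

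Let $P_d(z)=C(zI-A_d)^{-1}B_d$ be the zero-order-hold discretization with period $D$. The value $P_d(-1)$ is the steady-state output, at time $0$, for the square wave $\sum_{i\ge1}\frac4{\omega_iD}\sin\omega_it$. So

$$
P_d(-1)=-\frac4D\sum_{i\ge1}\frac{\operatorname{Re}(\mathrm j\omega_iP(\mathrm j\omega_i))}{\omega_i^2}\le-\frac{4\kappa}{bD}<-\frac1L .
$$

The function $z-LP_d(z)$ is continuous on $(-\infty,-1]$, is positive at $-1$, and tends to $-\infty$ as $z\to-\infty$. It therefore has a root $z<-1$.

With $x_k=x(kD)$ and $y_k=Cx_k$, the loop obeys $x_{k+1}=A_dx_k+LB_dy_{k-1}$, where $y_{-1}=y_0$. Direct substitution shows that $\eta_k=C(zI-A_d)^{-1}x_k+y_{k-1}$ satisfies $\eta_{k+1}=z\eta_k$. For $x_0=(I-A_d)^{-1}B_d$, the resolvent identity and $P_d(1)=P(0)$ give

$$
\eta_0=\frac z{1-z}\Big(\frac1L-P(0)\Big)\ne0 .
$$

This solution is unbounded. ∎

As a numerical illustration, consider $\ddot y+0.2\dot y+y=0.8\hat y$. With $x=(y,\dot y)$ and $Q=I$, Theorem 3 gives convergence to the origin over every link of latency at most $D<0.5$, at any depth and age. A gain bound alone cannot do this. The transfer function seen by $\Delta$ is $0.8s/(s^2+0.2s+0.2)$, with peak gain $4$, so the small-gain test requires $H<\pi/8$ even at depth one. The passivity bound of [6] applies to this loop only when transit intervals do not overlap.

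Consider next the first example of [6], an integrator in negative feedback through the filter $1/(0.1s+1)$ and the link. There $\Delta$ is in feedback with $G(s)=s/(0.1s^2+s+1)$, for which $\operatorname{Re}G=|G|^2$ on the imaginary axis. Well-posedness holds because $\theta\Delta$ is a Volterra operator with bounded kernel. With $X=1$ and $Y=0$, the left side of (2) is

$$
\big(\beta+(\rho-2)Z\big)|G(\mathrm j\omega)|^2-1 .
$$

If $\rho<2$, this is at most $-1$ for large $Z$. Proposition 1 and Theorem 1 thus give $\mathbf L_2$ stability for every link of depth at most $n$ and age at most $H<2n/(2n-1)$.

In [6], this loop is studied with $n=2$, $H=(1+\delta)h$ and $D=h\min\{\delta,1\}$, and the test given there reduces to $2H/\pi+\sqrt{HD}<1$. The certified limit on $h$ rises from about $0.372$ to $2/3$ at $\delta=1$, and from about $0.275$ to $4/9$ at $\delta=2$.

## VI. Conclusion

Passivity and gain respond differently to the buffering in a sample-and-hold link. For a given latency, the worst-case shortage of passivity is already reached with two buffers, and neither further buffers nor re-ordering can increase it. For a given age, the worst-case gain follows the sequence (1), from the synchronous constant to that of an unrestricted delay. The passivity result gives the exact latency margin $2b/L$ for the class of loops in Section V. The best constants when latency, age and depth are all prescribed independently are not determined here.
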